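\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bL}{\mathbb L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\dB}{\,d\overleftarrow{B}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Scalar backward doubly stochastic Volterra integral equations without the contraction condition}
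\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study real-valued backward doubly stochastic Volterra integral equations whose backward noise coefficient $g$ is not a contraction in $z$. Suppose first that the drift is Lipschitz and independent of $Z(t,s)$, and that $g$ depends on the unknowns only through $Z(t,s)$. If $g$ is merely continuous in $z$ and $|g|^2\le g_0^2+\alpha|z|^2$, with $g_0$ square integrable and $\alpha<1$, then an M-solution exists for every square integrable free term. This fails for $\alpha=1$. We identify the closure of the set of solutions, and a pointwise criterion decides whether there is exactly one solution or a continuum. We also prove existence for arbitrary Lipschitz drifts when the backward noise is one-dimensional and $g=\gamma(z)+\sigma(t,s,y)$. Here $\sigma$ is Lipschitz in $y$, and $\gamma$ is a $C^1$ function, contractive at infinity and subject to a nondegeneracy condition, whose Lipschitz constant may be arbitrarily large. The same results hold for backward doubly stochastic differential equations.

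\medskip
\noindent\textbf{Key words:} Backward doubly stochastic Volterra integral equations; Continuous coefficients; Nonuniqueness; Convex integration; Nonexpansive selection

\medskip
\noindent\textbf{AMS subject classifications.} 60H10; 60H20; 47H09

\section{Introduction}

Let $T>0$, and let $W$ and $B$ be independent standard Brownian motions of dimensions $d$ and $l$ on a complete probability space $(\Omega,\cF,\mathbb P)$. Write $\cF^W_t$ and $\cF^B_{t,T}$ for the completed $\sigma$-fields generated by $W$ on $[0,t]$ and by the increments of $B$ on $[t,T]$. Put $\cF_t=\cF^W_t\vee\cF^B_{t,T}$ and $\Delta=\{(t,s):0\le t\le s\le T\}$. We study the real-valued \emph{backward doubly stochastic Volterra integral equation} (BDSVIE)
\begin{equation}\label{vie}
\begin{split}
Y(t)=\psi(t)&+\int_t^Tf(t,s,Y(s),Z(t,s),Z(s,t))\,ds\\
&+\int_t^Tg(t,s,Y(s),Z(t,s))\dB(s)-\int_t^TZ(t,s)\,dW(s),\qquad t\in[0,T],
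\end{split}
\end{equation}
in which the integral against $B$ is a backward It\^o integral. Alongside it we treat the \emph{backward doubly stochastic differential equation} (BDSDE)
\begin{equation}\label{sde}
Y(t)=\xi+\int_t^Tf(s,Y(s),Z(s))\,ds+\int_t^Tg(s,Y(s),Z(s))\dB(s)-\int_t^TZ(s)\,dW(s).
\end{equation}

Equation \eqref{sde} goes back to Pardoux and Peng \cite{PP}, who solved it for Lipschitz $f$ under the \emph{contraction condition}
\begin{equation}\label{contr}
|g(s,y,z)-g(s,y',z')|^2\le c|y-y'|^2+\alpha|z-z'|^2,\qquad \alpha<1.
\end{equation}
The hypotheses on $f$ have since been weakened a great deal. Shi, Gu and Liu \cite{SGL} treated continuous drifts; Hu, Wen and Xiong \cite{HWX} treated quadratic growth; Gao, Hu and Wen \cite{GHW} treated general growth in $y$ and reflection. The restriction on the $z$-dependence of $g$ has remained a standing assumption.

Equation \eqref{vie} extends the backward stochastic Volterra integral equations of Yong \cite{Yong}. Its theory of M-solutions is due to Shi, Wen and Xiong \cite{SWX}. They require the squared Lipschitz constant of $g$ to be less than $1/(T+2)$, and they raise the question of weakening this in their Remark 3.4. Their theorem on continuous coefficients (Theorem 4.5) lets $f$ be continuous but keeps the restriction on $g$. Symmetrical martingale solutions and mean-field versions were studied in \cite{WS} and \cite{YWG}.

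Condition \eqref{contr} does two jobs. It limits the growth of $g$, which gives an a priori estimate, and it limits the slope of $g$, which makes approximate solutions converge. To our knowledge, it was not known whether the second restriction is needed for existence, even for $f=0$ and $g(z)=2\sin z$. We show that it is not. Our results are the following, and each holds for both \eqref{vie} and \eqref{sde}.

First, let $f$ be Lipschitz and independent of $Z(t,s)$. Let $g=g(t,s,z)$ be random, continuous in $z$, and such that $|g|^2\le g_0^2+\alpha|z|^2$, with $g_0$ square integrable and $\alpha<1$. Then, for all $d$ and $l$, a solution exists for every square integrable free term (Theorem \ref{main}). It is a solution in the usual sense, on the given probability space. The theorem also describes the closure of the set of solutions. The bound $\alpha<1$ on the growth is sharp (Example \ref{ex:sharp}).

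Second, under the same assumptions we determine when the solution is unique. This happens exactly when $Z$ takes almost all its values at points $z$ such that $|g(z')-g(z)|\le|z'-z|$ for every $z'$. Otherwise there is a continuum of solutions (Theorem \ref{uniq}).

Finally, we prove existence for a Lipschitz drift depending on all the unknowns when $l=1$ and $g=\gamma(z)+\sigma(t,s,y)$ (Theorem \ref{general}). Here $\sigma$ is Lipschitz in $y$, and $\gamma\in C^1$ is contractive at infinity and satisfies a nondegeneracy condition. This covers $\gamma(z)=a\tanh z$ for every $a\ne\pm1$.

The proofs use the Baire category form of convex integration; see Dacorogna and Marcellini \cite{DM} and Kirchheim \cite{Kirch}. The closest precedents we know concern deterministic forward-backward diffusion: H\"ollig \cite{Hol}, Zhang \cite{Zh}, and Kim and Yan \cite{KY}. As in Tartar's compensated compactness \cite{Tar}, we enlarge the graph of $g$ by means of a quadratic form. Two ingredients then make the method work for general $g$. One is a selection theorem: the enlarged graph is a union of graphs of nonexpansive maps (Lemma \ref{sel}). Its proof uses the inner product inequality behind Kirszbraun's theorem \cite{Kir}. The other is a construction of rapidly oscillating integrands whose forward and backward integrals almost cancel (Lemma \ref{osc}). It rests on the classical fact that the maximum of many independent Gaussian variables has small variance, the basic example of superconcentration in \cite{Cha}.

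Section 2 collects preliminaries and constructs the oscillations. Section 3 proves existence for continuous $g$, and Section 4 gives the uniqueness criterion. Section 5 treats general drifts.

\section{Preliminaries}

Let $\cP$ be the $\sigma$-field of measurable subsets of $\Omega\times\Delta$ whose section at $(t,s)$ lies in $\cF_s$ for almost every $(t,s)$, completed under $dm=d\mathbb P\,dt\,ds$. For functions of $(\omega,t,s)$, ``measurable'' and ``a.e.'' refer to $\cP$ and $m$, and these variables are often suppressed. We use the spaces
\begin{align*}
\bL^n&=L^2(\Omega\times\Delta,\cP,m;\R^n),\\
L^2_{\mathbb F}(0,T)&=\{Y\in L^2(\Omega\times[0,T]): Y(t)\text{ is $\cF_t$-measurable for a.e. }t\},\\
L^2_{\cF_T}(0,T)&=\{\psi\in L^2(\Omega\times[0,T]): \psi(t)\text{ is $\cF_T$-measurable for a.e. }t\}.
\end{align*}
The letter $C$ denotes a constant that may change from line to line. A map is \emph{nonexpansive} if it is $1$-Lipschitz. For $x=(z,v)\in\R^d\times\R^l$ put
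\[q(x)=|z|^2-|v|^2,\]
and let $q(\cdot,\cdot)$ be the associated symmetric bilinear form.

A \emph{box} is a set $A\times J\times(a,b]$, where $J\subset[0,a]$ is an interval and $A\in\cF^W_a\vee\cF^B_{b,T}$. Functions that are constant on each of finitely many disjoint boxes, and zero elsewhere, are dense in $\bL^n$. To see this, average over dyadic squares $J\times(a,b]$ and condition on $\cF^W_a\vee\cF^B_{b,T}$, which increases to $\cF_s$ as $(a,b]$ shrinks to $s$.

Each $Y\in L^2_{\mathbb F}(0,T)$ has a unique representation
\begin{equation}\label{M}
Y(s)=\E[Y(s)\,|\,\cF_0]+\int_0^sDY(t,s)\,dW(t),\qquad \E\int_0^s|DY(t,s)|^2dt\le\E|Y(s)|^2,
\end{equation}
with $DY\in\bL^d$.

\begin{definition}[\cite{SWX}]
An \emph{M-solution} of \eqref{vie} is a pair $(Y,Z)$ with $Y\in L^2_{\mathbb F}(0,T)$, $Z|_\Delta\in\bL^d$ and $Z(s,t)=DY(t,s)$ for $t<s$, which satisfies \eqref{vie} for a.e.\ $t$.
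\end{definition}

Since $Y$ determines $Z$ off $\Delta$, from now on $Z$ means $Z|_\Delta$. The drift always satisfies the following assumption.

\begin{itemize}
\item[\bf(H1)] The map $f:\Omega\times\Delta\times\R\times\R^d\times\R^d\to\R$ is measurable in $(\omega,t,s)$, $f(\cdot,0,0,0)\in\bL^1$, and for some $c>0$,
\[|f(t,s,y,z,\zeta)-f(t,s,y',z',\zeta')|^2\le c\,(|y-y'|^2+|z-z'|^2+|\zeta-\zeta'|^2).\]
\end{itemize}

The next proposition is taken from \cite[Proposition 1.2 and Lemma 1.3]{PP}; see also \cite[Lemma 2.5]{SWX}.

\begin{proposition}\label{lin}
{\rm(a)} For $\psi\in L^2_{\cF_T}(0,T)$, $F\in\bL^1$ and $G\in\bL^l$ there is a unique $(\lambda,Z)\in\bL^1\times\bL^d$, with $\lambda(t,\cdot)$ continuous, such that for a.e.\ $t$,
\begin{equation}\label{lineq}
\lambda(t,r)=\psi(t)+\int_r^TF(t,s)\,ds+\int_r^TG(t,s)\dB(s)-\int_r^TZ(t,s)\,dW(s),\quad r\in[t,T].
\end{equation}
With $Y(t)=\lambda(t,t)$, the pair $(Y,Z)$ is the unique solution of the BDSVIE obtained by setting $r=t$. The map $(\psi,F,G)\mapsto(Y,\lambda,Z)$ is bounded and linear.

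{\rm(b)} Suppose $dX=F\,ds+u\,dW+v\dB$, where all the processes are square integrable and $\cF_s$-measurable at time $s$. Then for $\varphi\in C^2$,
\[d\varphi(X)=\nabla\varphi(X)\cdot(F\,ds+u\,dW+v\dB)+\tfrac12{\rm Tr}\,[\nabla^2\varphi(X)(uu^*-vv^*)]\,ds.\]
\end{proposition}

For $\beta>2$ we use the equivalent norms $\|Z\|^2=\int e^{\beta s}|Z|^2dm$ on $\bL^n$ and $\|Y\|^2=\E\int_0^Te^{\beta t}|Y(t)|^2dt$ on $L^2_{\mathbb F}(0,T)$. When $\psi=0$, It\^o's formula for $e^{\beta r}|\lambda(t,r)|^2$ gives
\[\|Y\|^2+\beta\|\lambda\|^2+\|Z\|^2=\|G\|^2+2\langle\lambda,F\rangle,\]
and therefore
\begin{equation}\label{energy}
\|Y\|^2+\|\lambda\|^2+\|Z\|^2\le\|G\|^2+\frac{1}{\beta-2}\|F\|^2.
\end{equation}

We shall also use three standard theorems.
\begin{itemize}
\item A multifunction from a complete finite measure space to a Polish space, with nonempty values and measurable graph, has a measurable selection \cite[Theorem III.22]{CV}.
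\item A nonexpansive self-map of a closed ball in a Hilbert space has a fixed point \cite{Bro}.
\item The continuity points of a real lower semicontinuous function on a complete metric space form a dense $G_\delta$ set (Baire).
\end{itemize}

\begin{remark}\label{rem:sde}
As solutions need not be unique, results on \eqref{sde} are not formal consequences of results on \eqref{vie}. However, every proof below applies to \eqref{sde} once the parameter $t$ is deleted. Then $\Delta$ becomes $[0,T]$, boxes become sets $A\times(a,b]$, $\lambda$ equals $Y$, and $DY$ disappears. Inequality \eqref{energy} remains true, because its left side is then $2\|\lambda\|^2+\|Z\|^2$. We write the proofs for \eqref{vie}.
\end{remark}

\begin{lemma}\label{weak}
Let $(\lambda_n,Z_n)$ solve \eqref{lineq} with data $(0,F_n,G_n)$. Suppose that $(G_n)$ is bounded and that $F_n\to0$ and $\lambda_n\to0$ in norm. Then $(Z_n,G_n)\to0$ weakly. Moreover $\int w\,q(Z_n,G_n)\,dm\to0$ for every $w=\one_{A\times J}\,\chi(s)$, where $A\times J\times(a,b]$ is a box and $\chi\in C^1_c(a,b)$. Here $q(Z_n,G_n)$ stands for $|Z_n|^2-|G_n|^2$.
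\end{lemma}

\begin{proof}
A weak limit point $(Z,G)$ satisfies \eqref{lineq} with $\lambda=F=\psi=0$. So $\int_a^bZ\,dW=\int_a^bG\dB$ for $t\le a<b$. Multiply by $\one_A(W(b)-W(a))$, with $A\in\cF^W_a\vee\cF^B_{b,T}$, and take expectations. This factor is $\cF^W_T\vee\cF^B_{b,T}$-measurable, so the right side gives $0$. The left side gives $\E[\one_A\int_a^bZ\,ds]$. Thus $Z$ has zero integral over every box. Hence $Z=0$, and then $G=0$.

By It\^o's formula, $r\mapsto\E[\one_A|\lambda_n(t,r)|^2]$ has derivative $\E[\one_A(|Z_n|^2-|G_n|^2-2\lambda_nF_n)]$ on $(a,b)$. Consequently
\[\int w\,(|Z_n|^2-|G_n|^2)\,dm=\int\one_{A\times J}\,(2\chi\lambda_nF_n-\chi'|\lambda_n|^2)\,dm\to0.\qedhere\]
\end{proof}

The last lemma of this section goes in the opposite direction. It realizes any centered oscillation of $(Z,G)$ on which $q$ has mean zero. For $\chi\in L^2(\Omega\times\Delta)$ put
\[[\chi]^2=\E\int_0^T\sup_{t\le r\le T}\Big|\int_r^T\chi(t,s)\,ds\Big|^2dt.\]

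\begin{lemma}\label{osc}
Let $p_1,\dots,p_N\ge0$ be measurable with sum $1$, and let $\xi_i=(u_i,v_i)\in\bL^{d+l}$ satisfy
\begin{equation}\label{match}
\sum_ip_i\xi_i=0,\qquad\sum_ip_i\,q(\xi_i)=0\qquad\text{a.e.}
\end{equation}
Then there are measurable maps $I_n:\Omega\times\Delta\to\{1,\dots,N\}$ such that:
\begin{itemize}
\item[\rm(i)] $[\phi\,(\one_{\{I_n=i\}}-p_i)]\to0$ for every $\phi\in\bL^1$. In particular $\one_{\{I_n=i\}}\to p_i$ weakly-$*$ in $L^\infty(m)$.
\item[\rm(ii)] The solution $(Y_n,\lambda_n,Z_n)$ of \eqref{lineq} with data $(0,0,v_{I_n})$ satisfies
\[\|Y_n\|+\|\lambda_n\|+\|Z_n-u_{I_n}\|\to0.\]
\end{itemize}
\end{lemma}

\begin{proof}
It is enough to find $I_n$ with
\begin{equation}\label{goal}
[\one_{\{I_n=i\}}-p_i]\to0,\qquad \mathcal N_n(t):=\int_t^Tv_{I_n}\dB-\int_t^Tu_{I_n}\,dW\to0\ \text{ in }L^2(\Omega\times[0,T]).
\end{equation}
Indeed, (i) then follows by approximating $\phi$ by bounded functions that are step functions of $s$. The sum $\mathcal N_n(t)=Y_n(t)+\int_t^T(Z_n-u_{I_n})\,dW$ is orthogonal, so $Y_n\to0$ and $Z_n-u_{I_n}\to0$. By \eqref{energy}, (i) and \eqref{match}, we get $\|\lambda_n\|^2\le\|v_{I_n}\|^2-\|Z_n\|^2\to0$.

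\emph{Step 1: constant data on an interval $(a,b]$.} We construct $\cF_s$-measurable indices $I_n(s)$ for which \eqref{goal} holds with all $s$-integrals restricted to $(a,b]$. Put $c_0=\sum p_i|u_i|^2=\sum p_i|v_i|^2$, and fix an integer $M$. Let $(\iota_1,\dots,\iota_M)$ be a $1$-periodic step function that takes each value $(i_1,\dots,i_M)$ on a fraction $p_{i_1}\cdots p_{i_M}$ of the period. If $c_0=0$, take $I_n(s)=\iota_1(ns)$. Otherwise define, for $j\le M$,
\[(u^j_n(s),v^j_n(s))=\xi_{\iota_j(ns)},\qquad X^j_n(s)=\int_a^su^j_n\,dW+\int_s^bv^j_n\dB.\]
Let $J_n(s)$ be the first index $j$ at which $X^j_n(s)$ is largest, and set
\[I_n(s)=\iota_{J_n(s)}(ns).\]
This index is $\cF_s$-measurable.

By \eqref{match}, both $u^j_n\cdot u^k_n$ and $v^j_n\cdot v^k_n$ have mean $c_0\delta_{jk}$ over a period. So $X_n(s)$ is a centered Gaussian vector whose covariance tends to $c_0(b-a){\rm Id}$, uniformly in $s$. Let $\Gamma$ have the limiting law. Also $\E|X_n(s)-X_n(s')|^2\le C|s-s'|$. Freezing $X_n$ on each period therefore shows that
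\begin{equation}\label{avg}
\int_r^b\Phi(X_n(s))\,\chi(ns)\,ds\to0\quad\text{in }L^2(\Omega),\qquad r\in[a,b],
\end{equation}
whenever $\Phi$ is bounded and Lipschitz and $\chi$ is bounded and $1$-periodic with mean zero.

For $\tau>0$ let $\varphi_\tau(x)=\tau\log\sum_je^{x_j/\tau}$. Its derivatives of orders one to three are bounded. As $\tau\to0$, $\varphi_\tau\to\max_jx_j$ uniformly, and off the set of ties $\partial_j\varphi_\tau$ tends to the indicator that $x_j$ is largest. Ties have probability zero under $\Gamma$, so
\begin{equation}\label{soft}
\lim_{\tau\to0}\lim_{n\to\infty}\E\int_a^b|\partial_j\varphi_\tau(X_n(s))-\one_{\{J_n(s)=j\}}|^2ds=0.
\end{equation}
We have $\one_{\{I_n(s)=i\}}-p_i=\sum_j\one_{\{J_n(s)=j\}}(\one_{\{\iota_j(ns)=i\}}-p_i)$. By \eqref{avg} and \eqref{soft}, the integral of this over $(r,b]$ tends to $0$ in $L^2(\Omega)$. The integral is $1$-Lipschitz in $r$, so its supremum over $r$ tends to $0$ as well.

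Next, It\^o's formula gives
\begin{align*}
\sum_j\int_a^b\partial_j\varphi_\tau(X_n)\,(v^j_n\dB-u^j_n\,dW)={}&\varphi_\tau(X_n(a))-\varphi_\tau(X_n(b))\\
&+\frac12\sum_{j,k}\int_a^b\partial_{jk}\varphi_\tau(X_n)\,(u^j_n\cdot u^k_n-v^j_n\cdot v^k_n)\,ds.
\end{align*}
The last term tends to $0$ by \eqref{avg}. Let $n\to\infty$ and then $\tau\to0$. By \eqref{soft},
\[\limsup_{n\to\infty}\ \E\Big|\int_a^bv_{I_n}\dB-\int_a^bu_{I_n}\,dW\Big|^2\le4\Var\big(\max_{j\le M}\Gamma_j\big).\]
The right side tends to $0$ as $M\to\infty$. Indeed, $\mathbb P(\Gamma_1>x+\delta)/\mathbb P(\Gamma_1>x)\to0$ as $x\to\infty$ for each $\delta>0$, so the maximum minus its median tends to $0$ in probability. By Gaussian concentration this difference has a bounded fourth moment. A diagonal choice of $M$ and $n$ completes the step.

\emph{Step 2: general data.} Suppose that $(p,\xi)$ is constant on each of finitely many disjoint boxes, with $p_1=1$ and all $\xi_i=0$ elsewhere. Use Step 1 on each box and put $I_n=1$ elsewhere. The factor $\one_A$ can be taken out of both stochastic integrals over $(a,b]$, so \eqref{goal} holds.

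Arbitrary data are $L^2$ limits of such data satisfying \eqref{match}. To see this, approximate by simple functions with values in the set defined by \eqref{match}, and then approximate their level sets by unions of boxes. Changing the data changes the two quantities in \eqref{goal} by at most a constant times the $L^2$ distance, whatever $I_n$ is. Another diagonal choice finishes the proof.
\end{proof}

\section{BDSVIE with a continuous noise coefficient}

In this section and the next we make the following assumption.

\begin{itemize}
\item[\bf(H2)] The drift $f=f(t,s,y,\zeta)$ does not depend on $z$. The coefficient $g=g(t,s,z)\in\R^l$ is measurable in $(\omega,t,s)$ and continuous in $z$. For some $g_0\in\bL^1$ and $\alpha\in[0,1)$,
\begin{equation}\label{growth}
|g(t,s,z)|^2\le g_0(t,s)^2+\alpha|z|^2.
\end{equation}
\end{itemize}

Fix $\psi\in L^2_{\cF_T}(0,T)$ and $\beta=2+4c(T+1)$. Write $F[Y]=f(t,s,Y(s),DY(t,s))$. By \eqref{M},
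\begin{equation}\label{FY}
\frac1{\beta-2}\|F[Y]-F[Y']\|^2\le\frac14\|Y-Y'\|^2.
\end{equation}
By \eqref{energy} and the contraction principle, each $G\in\bL^l$ therefore determines a unique solution $(Y,\lambda,Z)$ of \eqref{lineq} with $F=F[Y]$. We write $Z=\mathcal TG$. For two such solutions,
\begin{equation}\label{nonexp}
\tfrac34\|Y-Y'\|^2+\|\lambda-\lambda'\|^2+\|Z-Z'\|^2\le\|G-G'\|^2.
\end{equation}
The M-solutions of \eqref{vie} correspond to those $G$ for which $(\mathcal TG,G)$ lies a.e.\ in the graph $K=\{(z,g(z)):z\in\R^d\}$. We enlarge this graph to
\[R=\{x\in\R^{d+l}:\ q(x-o)\ge\rho(o)\ \text{ for all }o\in\R^{d+l}\},\qquad\rho(o)=\min_{k\in K}q(k-o).\]
The objects $K$, $\rho$ and $R$ depend on $(\omega,t,s)$.

\begin{definition}
A \emph{relaxed solution} is a pair $X=(\mathcal TG,G)$ with $X\in R$ a.e. The set of relaxed solutions is denoted by $\cS$, and we put $\dist(X,X')=\|Y-Y'\|+\|\lambda-\lambda'\|$.
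\end{definition}

By Lemma \ref{weak}, applied to a constant sequence, $\dist$ is a metric. For BDSDEs it is equivalent to the $L^2$ distance between $Y$ and $Y'$.

\begin{theorem}\label{main}
Under {\rm(H1)} and {\rm(H2)}, BDSVIE \eqref{vie} has an M-solution for every $\psi\in L^2_{\cF_T}(0,T)$. More precisely, $\cS$ is a nonempty, complete, separable and path-connected metric space, and the M-solutions form a subset of $\cS$ that contains a dense $G_\delta$ set. The same holds for BDSDE \eqref{sde} with any $\xi\in L^2(\cF_T)$.
\end{theorem}

\subsection{The enlarged graph}

In this subsection $(\omega,t,s)$ is fixed. The function $\rho-q$ is finite by \eqref{growth} and concave, so $\rho$ is continuous. Each slice $R(z)=\{v:(z,v)\in R\}$ is closed and convex and contains $g(z)$. For a probability measure $\mu$ on $\R^{d+l}$ with finite second moment and barycenter $x$, put
\[\gap\mu=\int q(k-x)\,\mu(dk)=\int q\,d\mu-q(x).\]
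This is the variance of the first component minus the variance of the second.

\begin{lemma}\label{rep}
If $\mu$ is carried by $K$ and $\gap\mu\le0$, then its barycenter $x=(z,v)$ lies in $R$, and
\begin{equation}\label{Rgrowth}
|v|^2\le g_0^2+\alpha|z|^2,\qquad(1-\alpha)\int|z'|^2\mu(dz',dv')\le g_0^2+|z|^2.
\end{equation}
Conversely, every $x\in R$ is the barycenter of such a measure with at most $d+l+1$ atoms.
\end{lemma}

\begin{proof}
We have $q(x-o)=\int q(k-o)\,d\mu-\gap\mu\ge\rho(o)$. Also
\[|z|^2-|v|^2\ge\int q\,d\mu\ge(1-\alpha)\int|z'|^2d\mu-g_0^2,\]
and \eqref{Rgrowth} follows by Jensen's inequality.

For the converse, consider the function equal to $q$ on $K$ and to $+\infty$ elsewhere. It is lower semicontinuous and superlinear. Hence its convex hull $\check q$ is lower semicontinuous, and where $\check q$ is finite it is attained by a convex combination of $d+l+1$ points \cite[Corollary 3.47]{RW}. Every linear form can be written as $2q(\cdot,o)$. So $x\in R$ says that every affine minorant of $q|_K$ is at most $q(x)$ at $x$. Thus $\check q(x)\le q(x)$, as required.
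\end{proof}

By a \emph{branch} we mean a nonexpansive map $h:\R^d\to\R^l$ whose graph lies in $R$.

\begin{lemma}\label{sel}
If $x_0,x_1\in R$ and $q(x_0-x_1)\ge0$, then some branch passes through $x_0$ and $x_1$. In particular, a branch passes through every point of $R$.
\end{lemma}

\begin{proof}
The product $\prod_zR(z)$ is compact, so it suffices to define $h$ on a finite set of distinct points $z_i$ that includes the first components of $x_0$ and $x_1$. Write $x_i=(z_i,v_i)$. Call the one or two prescribed indices \emph{pinned} and the others \emph{free}. By compactness again, we may replace the requirement $x_i\in R$ by
\begin{equation}\label{relaxed}
q(x_i-o)\ge\rho(o)-\eta\qquad(o\in O),
\end{equation}
where $O$ is a finite set and $\eta>0$.

Minimize $\Lambda$ over $\Lambda$ and the free $v_i$, subject to \eqref{relaxed} and to $|v_i-v_j|^2\le\Lambda|z_i-z_j|^2$ for all $i\ne j$. This convex program has a minimizer. It is strictly feasible: take $v_i=g(z_i)$ for free $i$, and $\Lambda$ large. Suppose that the minimum is $\Lambda>1$.

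The Kuhn--Tucker theorem gives multipliers $w_{ij}=w_{ji}\ge0$, not all zero, and $\mu_{io}\ge0$. They vanish on inactive constraints. With
\[U_i=\sum_jw_{ij}(z_j-z_i),\qquad V_i=\sum_jw_{ij}(v_j-v_i),\]
they satisfy $V_i=\sum_{o=(a,b)\in O}\mu_{io}(v_i-b)$ for every free $i$. If $w_{ij},w_{ik}>0$, polarization gives $\langle v_j-v_i,v_k-v_i\rangle\ge\Lambda\langle z_j-z_i,z_k-z_i\rangle$. Hence
\begin{equation}\label{kirsz}
|V_i|^2\ge\Lambda|U_i|^2.
\end{equation}

We claim that $V_i=0$ for free $i$. If not, then $\mu_i=\sum_o\mu_{io}>0$. Let $\bar o=(\bar a,\bar b)=\mu_i^{-1}\sum_o\mu_{io}\,o$, so that $V_i=\mu_i(v_i-\bar b)$. Let $x$ be any point satisfying the inequalities \eqref{relaxed}. Then $q(x-o)-q(x_i-o)\ge0$ whenever $\mu_{io}>0$. This expression is affine in $o$, so
\[q(x-\bar o)\ge q(x_i-\bar o).\]
Taking $x=(\bar a,g(\bar a))$ gives $q(x_i-\bar o)\le0$, that is, $|z_i-\bar a|\le|V_i|/\mu_i$. Taking $x=x_j$ with $w_{ij}>0$, and using $q(x_j-x_i)\le0$, gives
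\[\langle v_j-v_i,v_i-\bar b\rangle\le\langle z_j-z_i,z_i-\bar a\rangle.\]
Multiply by $\mu_iw_{ij}$ and sum over $j$. We obtain $|V_i|^2\le|U_i||V_i|$, which contradicts \eqref{kirsz}. This proves the claim, and \eqref{kirsz} then gives $U_i=0$ for free $i$.

Let $L$ be a nonexpansive affine map through $x_0$ and $x_1$, and put $e_i=v_i-L(z_i)$. Then $e_i=0$ at pinned indices and $\sum_jw_{ij}(e_j-e_i)=0$ at free ones. Hence $\sum_{i,j}w_{ij}|e_i-e_j|^2=0$. For a pair with $w_{ij}>0$ we get $|v_i-v_j|\le|z_i-z_j|$, although its constraint is active with $\Lambda>1$. This contradiction shows that $\Lambda\le1$.
\end{proof}

\begin{lemma}\label{avoid}
Let $\mu=\sum_ip_i\delta_{k_i}$ with $p_i>0$, $k_i\in K$ and $\gap\mu\le0$. If the barycenter $x$ of $\mu$ is not in $K$, then for some $i$ there is a branch that passes through $k_i$ and not through $x$.
\end{lemma}

\begin{proof}
Suppose not. Write $x=(z,v)$ and $k_i-x=(u_i,w_i)$. A branch through $k_i$ exists and passes through $x$, so $q(k_i-x)\ge0$. Since $\gap\mu\le0$ and $x\notin K$, we have $|u_i|=|w_i|>0$ for every $i$.

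Suppose that $v'\in R(z)$ and $\langle v'-v,w_i\rangle>0$. For small $\varepsilon>0$ the point $x'=(z,v+\varepsilon(v'-v))\in R$ satisfies $q(k_i-x')>0$. Lemma \ref{sel} then gives a branch through $k_i$ and $x'$, and this branch misses $x$. Therefore $\langle v'-v,w_i\rangle\le0$ for all $v'\in R(z)$ and all $i$. As $\sum p_iw_i=0$, it follows that
\begin{equation}\label{flat}
R(z)\subset v+w_1^\perp.
\end{equation}

The measure $\mu'=\frac12(\mu+\delta_{(z,g(z))})$ has $\gap\mu'\le-\frac14|g(z)-v|^2<0$. For $\tau>0$, let $\mu_\tau$ put masses $\frac\tau{1+\tau}$ and $\frac1{1+\tau}$ on the points of $K$ above $z+u_1$ and $z-\tau u_1$. Under both measures the first component has mean $z$. For small $\varepsilon$, the measure $(1-\varepsilon)\mu'+\varepsilon\mu_\tau$ still has negative gap. By Lemma \ref{rep} and \eqref{flat}, the mean of the second component lies in $v+w_1^\perp$ for $\mu'$ and for this mixture, hence also for $\mu_\tau$. That is,
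\[\tau|w_1|^2+\langle g(z-\tau u_1)-v,w_1\rangle=0.\]
So $|g(z-\tau u_1)-v|\ge\tau|u_1|$ for every $\tau>0$, which contradicts \eqref{growth}.
\end{proof}

\subsection{Existence of M-solutions}

The nonexpansive maps $\R^d\to\R^l$ form a Polish space under locally uniform convergence. Whether such a map is a branch can be tested on countably many $z$ and $o$. So the measurable selection theorem applies to the objects furnished by Lemmas \ref{rep}--\ref{avoid}, and we always choose them measurably in $(\omega,t,s)$.

\begin{lemma}\label{space}
For every measurable choice of branches $h$ there is exactly one $X=(Z,G)\in\cS$ with $G=h(Z)$. The set $\cS$ is nonempty and bounded in $\bL^{d+l}$. It is complete, separable and path-connected under $\dist$, and convergence in $\cS$ implies weak convergence in $\bL^{d+l}$.
\end{lemma}

\begin{proof}
By \eqref{nonexp} and \eqref{Rgrowth}, the map $Z\mapsto\mathcal Th(Z)$ is nonexpansive and
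\[\|\mathcal Th(Z)\|\le\|\mathcal T0\|+\|g_0\|+\sqrt\alpha\,\|Z\|.\]
It preserves a large ball, so it has a fixed point. Two fixed points are at distance zero by \eqref{nonexp}. By Lemma \ref{sel}, branches exist and every element of $\cS$ arises in this way. Hence $\cS$ is nonempty and bounded. Separability is clear, and weak convergence follows from Lemma \ref{weak}.

Let $(X_n)$ be a Cauchy sequence. Then $Y_n\to Y$ and $\lambda_n\to\lambda$ in norm, and $X_n\to X=(Z,G)$ weakly along a subsequence. The limit solves \eqref{lineq} with $F=F[Y]$, so $Z=\mathcal TG$. For fixed $o$, the function $\rho(o)$ is integrable by \eqref{growth}. Since $X_n\in R$,
\[q(X_n-X)\ge\rho(o)-q(X-o)-2q(X_n-X,X-o).\]
Integrate against a weight $w\ge0$ of the form in Lemma \ref{weak}, and let $n\to\infty$. This gives $\int w\,(\rho(o)-q(X-o))\,dm\le0$. The same then holds for the indicator of any box, so $q(X-o)\ge\rho(o)$ a.e. Letting $o$ run through a countable dense set shows that $X\in\cS$. Thus $\cS$ is complete.

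Finally, let $X^0,X^1\in\cS$ correspond to branches $h^0,h^1$. The slices of $R$ are convex, so $(1-\theta)h^0+\theta h^1$ is a branch for $\theta\in[0,1]$. Its solution $X^\theta$ satisfies $\|G^\theta-G^{\theta'}\|\le\|Z^\theta-Z^{\theta'}\|+C|\theta-\theta'|$. By \eqref{nonexp}, $\dist(X^\theta,X^{\theta'})^2\le C|\theta-\theta'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{space}, the function $X\mapsto\|X\|$ is lower semicontinuous on $\cS$. Its continuity points form a dense $G_\delta$ set. Let $X=(Z,G)$ be one of them. Weak convergence together with convergence of norms is strong convergence, so
\begin{equation}\label{cont}
X'\in\cS,\quad\dist(X',X)\to0\qquad\Longrightarrow\qquad\|X'-X\|\to0.
\end{equation}
It remains to prove that $X\in K$ a.e. Suppose that this fails.

\emph{Step 1: splitting $X$.} Put $N=d+l+1$. On $\{X\notin K\}$, Lemmas \ref{rep}--\ref{avoid} give weights $p_i$, points $k_i\in K$, and branches $h_i$ through $k_i$ $(1\le i\le N)$, such that
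\[\sum_ip_ik_i=X,\qquad\eta:=-\sum_ip_i\,q(k_i-X)\ge0,\qquad p_1>0,\qquad h_1(Z)\ne G.\]
Choose $E\subset\{X\notin K\}$ of positive measure on which $g_0$, $X$ and all the $k_i$ are bounded. Put
\[\delta=\frac12\int_Ep_1|h_1(Z)-G|^2dm>0.\]

To obtain \eqref{match} we add one distant atom. Fix a unit vector $e\in\R^d$. For large $r$, let $k_0=(re,g(re))$ and let $h_0$ be a branch through $k_0$. Uniformly on $E$ we have $q(k_0-X)\ge\frac12(1-\alpha)r^2$ and $|k_0-X|\le3r$. On $E$ define
\[\tilde p_0=\frac{\eta}{q(k_0-X)}=O(r^{-2}),\qquad\tilde p_i=(1-\tilde p_0)p_i\ \ (i\ge1),\qquad\varepsilon_r=\tilde p_0(k_0-X)=O(r^{-1}).\]
The vectors $\xi_i=k_i-X-\varepsilon_r$ satisfy $\sum_{i=0}^N\tilde p_i\xi_i=0$ and
\[\sum_{i=0}^N\tilde p_i\,q(\xi_i)=(1-\tilde p_0)\big(\tilde p_0\,q(k_0-X)-\eta\big)=0.\]
Off $E$, set $\tilde p_1=1$, $\varepsilon_r=0$, $k_i=X$ and $\xi_i=0$, and let every $h_i$ be a branch through $X$.

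\emph{Step 2: solving with oscillating branches.} Fix $r$, and let $I_n$ and $(Y_n,\lambda_n,Z_n)$ be given by Lemma \ref{osc} for $(\tilde p,\xi)$. Let $X'_n=(Z'_n,G'_n)\in\cS$ be the solution for the branch $h_{I_n}$, with associated processes $Y'_n,\lambda'_n$. Both $X'_n$ and $k_{I_n}$ lie on this branch, so
\begin{equation}\label{pos}
q(X'_n-k_{I_n})\ge0\qquad\text{a.e.}
\end{equation}
The triple $(Y+Y_n,\lambda+\lambda_n,Z+Z_n)$ solves \eqref{lineq} with data $(\psi,F[Y],G+v_{I_n})$. By Lemma \ref{osc}(ii),
\[(Z+Z_n,\,G+v_{I_n})=k_{I_n}-\varepsilon_r+o(1)\quad\text{in }\bL^{d+l}.\]
By Lemma \ref{osc}(i), $\|k_{I_n}\|^2\to\sum_i\int e^{\beta s}\tilde p_i|k_i|^2dm$, which is bounded uniformly in $r$. Apply \eqref{energy} to the difference of the two solutions, and use \eqref{FY}, \eqref{pos} and the boundedness of $\cS$. As $n\to\infty$ we get
\[\|Y'_n-Y-Y_n\|^2+\|\lambda'_n-\lambda-\lambda_n\|^2\le\frac Cr+\frac14\|Y'_n-Y\|^2+o(1),\]
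with $C$ independent of $r$. Hence $\limsup_n\dist(X'_n,X)^2\le C/r$.

On the other hand, $G'_n=h_{I_n}(Z'_n)$ and $h_{I_n}$ is nonexpansive. So for large $r$,
\[\big(\|Z'_n-Z\|+\|G'_n-G\|\big)^2\ge\|h_{I_n}(Z)-G\|^2\ \longrightarrow\ \sum_i\int e^{\beta s}\tilde p_i|h_i(Z)-G|^2dm\ge\delta.\]
Taking $n=n(r)$ large and letting $r\to\infty$ contradicts \eqref{cont}. This proves the theorem for \eqref{vie}, and by Remark \ref{rem:sde} for \eqref{sde}.
\end{proof}

\section{A uniqueness criterion for BDSVIE}

We call $z$ a \emph{calm point} of a map $g$ if $|g(z')-g(z)|\le|z'-z|$ for all $z'\in\R^d$.

\begin{theorem}\label{uniq}
Assume {\rm(H1)} and {\rm(H2)}, and let $(Y,Z)$ be an M-solution of \eqref{vie}. If $Z(t,s)$ is a calm point of $g(t,s,\cdot)$ a.e.\ on $\Omega\times\Delta$, then $(Y,Z)$ is the only M-solution. Otherwise the set of M-solutions has the cardinality of the continuum. The same holds for \eqref{sde}.
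\end{theorem}

\begin{proof}
Let $X=(Z,g(Z))$. If $z$ is calm and $k=(z,g(z))$, then $\rho(k)=0$, so $q(x-k)\ge0$ for every $x\in R$. In the first case, therefore, $q(X'-X)\ge0$ a.e.\ for every $X'\in\cS$. Then \eqref{nonexp} gives $X'=X$.

If $z$ is not calm, choose $z'$ with $|g(z')-g(z)|>|z'-z|$. A branch through $(z',g(z'))$ cannot pass through $(z,g(z))$. In the second case we can thus choose branches $h$ with $h(Z)\ne g(Z)$ on a set of positive measure. The corresponding element of $\cS$ differs from $X$. So $\cS$ is a path-connected Polish space with more than one point, and it has no isolated points. Every dense $G_\delta$ subset of such a space has the cardinality of the continuum. Theorem \ref{main} now gives the conclusion.
\end{proof}

\begin{corollary}
Let $f=0$, and let $g=g(z)$ be deterministic and satisfy {\rm(H2)}. Then \eqref{vie} is uniquely solvable for every free term if and only if $g$ is nonexpansive. The same holds for \eqref{sde}.
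\end{corollary}

\begin{proof}
If $g$ is nonexpansive, every point is calm. Otherwise let $z_0$ be a point that is not calm, and take the free term $z_0\cdot W(T)$. One solution is $Y(t)=z_0\cdot W(t)+g(z_0)\cdot(B(T)-B(t))$, $Z\equiv z_0$. By Theorem \ref{uniq} it is not the only one.
\end{proof}

\begin{example}
For $d=l=1$, the equation
\[Y(t)=\xi+\int_t^T2\sin Z(s)\dB(s)-\int_t^TZ(s)\,dW(s)\]
has a solution for every $\xi\in L^2(\cF_T)$. For $\xi=0$ it has a continuum of solutions. Branches through $\pm(\pi/3,\sqrt3)$ show that $R(0)$ contains every $v$ with $|v|\le\sqrt3-\pi/3$. Let $\theta$ be any process obeying this bound, with $\theta(s)$ measurable for $\cF^B_{s,T}$. Then $(0,\theta)\in\cS$. So the process $\int_t^T\theta\dB$ is an $L^2$ limit of solutions with $\xi=0$.
\end{example}

\begin{example}\label{ex:sharp}
Theorem \ref{main} fails for $\alpha=1$. Let $d=l=1$, $f=0$, $g(z)=z$ and $\xi={\rm sgn}\,W(T)$, and suppose that $Y$ solves \eqref{sde}. Put $X(t)=W(t)+B(T)-B(t)$. For $\varphi\in C^2_b$, It\^o's formula shows that $\varphi(X(t))$ solves the same equation with terminal value $\varphi(W(T))$. It also gives
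\[\E|Y(t)-\varphi(X(t))|^2=\E|\xi-\varphi(W(T))|^2.\]
Letting $\varphi$ approach the sign function yields $Y(t)={\rm sgn}\,X(t)$ a.s.\ for every $t$. A continuous process with values $\pm1$ is constant in time. But ${\rm sgn}\,X(t)\ne\xi$ with positive probability when $t<T$, a contradiction. For \eqref{vie} with $\psi\equiv\xi$, apply the same argument to $\lambda(t,\cdot)$.
\end{example}

\section{BDSVIE with a general drift}

We now let $f$ depend on all the unknowns and let $g$ depend on $Y$. Nonexpansive branches no longer suffice, since \eqref{nonexp} is lost. We use strictly contractive ones, which exist under the following assumption.

\begin{itemize}
\item[\bf(H3)] We have $l=1$ and $g(t,s,y,z)=\gamma(z)+\sigma(t,s,y)$. The map $\sigma$ is measurable, uniformly Lipschitz in $y$, and $\sigma(\cdot,0)\in\bL^1$. The function $\gamma\in C^1(\R^d)$ is deterministic, $\limsup_{|z|\to\infty}|\nabla\gamma(z)|<1$, and $|\nabla\gamma(z)|\ne1$ at every calm point $z$ of $\gamma$.
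\end{itemize}

\begin{theorem}\label{general}
Under {\rm(H1)} and {\rm(H3)}, BDSVIE \eqref{vie} has an M-solution for every $\psi\in L^2_{\cF_T}(0,T)$, and BDSDE \eqref{sde} has a solution for every $\xi\in L^2(\cF_T)$.
\end{theorem}

\begin{remark}
At a calm point $|\nabla\gamma|\le1$ holds automatically, so the last condition in (H3) only excludes a borderline case. It puts no bound on the Lipschitz constant. Let $d=1$ and $\gamma\in C^2$. A calm point with $|\gamma'|=1$ must have $\gamma''=0$, so the condition holds when $\pm1$ are regular values of $\gamma'$. If $\gamma'\to0$ at infinity, Sard's theorem shows that $a\gamma$ satisfies (H3) for almost every $a\in\R$. For $\gamma=\tanh$ it does so for every $a\ne\pm1$.
\end{remark}

We need two lemmas. The first is an a priori estimate.

\begin{lemma}\label{apriori}
Let $\kappa<1$, $c_1>0$, $y\in L^2_{\mathbb F}(0,T)$ and $\phi\in\bL^1$. Let $(Y,\lambda,Z)$ solve \eqref{lineq}, where
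\[|F|^2\le c_1(\phi^2+|y(s)|^2+|Dy|^2+|Z|^2),\qquad|G|^2\le c_1(\phi^2+|y(s)|^2)+\kappa|Z|^2.\]
There are constants $\eta,C>0$, depending only on $c_1,\kappa,T$, such that
\[\E\int_0^Te^{\eta t}\Big(|Y(t)|^2+\int_t^T|Z|^2ds\Big)dt\le\frac14\E\int_0^Te^{\eta t}|y(t)|^2dt+C\,\E\int_0^T\Big(|\psi(t)|^2+\int_t^T\phi^2ds\Big)dt.\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $|\lambda(t,\cdot)|^2$. In the term $2\lambda F$, use Young's inequality to absorb the contribution of $Z$ into $\frac{1-\kappa}2|Z|^2$, and use
\[2|\lambda||Dy|\le\eta e^{-\eta(s-t)}|\lambda|^2+\eta^{-1}e^{\eta(s-t)}|Dy|^2.\]
Since $\int_t^T\eta e^{-\eta(s-t)}ds\le1$, Gronwall's inequality gives a constant $C_1$, independent of $\eta$, with
\[\E|Y(t)|^2+\E\int_t^T|Z|^2ds\le C_1\E\Big[|\psi(t)|^2+\int_t^T\big(\phi^2+|y(s)|^2+\eta^{-1}e^{\eta(s-t)}|Dy|^2\big)ds\Big].\]
Multiply by $e^{\eta t}$ and integrate. By \eqref{M}, the terms involving $y$ contribute at most $2C_1\eta^{-1}\E\int_0^Te^{\eta s}|y(s)|^2ds$. Take $\eta=8C_1$.
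\end{proof}

Suppose that $f$ satisfies (H1) and that $g(t,s,y,z)$ satisfies \eqref{contr}, with $g(\cdot,0,0)\in\bL^l$. If $Y$ and $DY$ in the coefficients are frozen at $y$ and $Dy$, then \eqref{vie} is uniquely solvable, by \eqref{energy} with $\beta$ large. Lemma \ref{apriori}, applied to differences, shows that $y\mapsto Y$ is a contraction. So \eqref{vie} has a unique M-solution. The lemma also shows that this solution is \emph{stable}: errors added to $f$ and $g$ change $(Y,Z)$ by at most a constant times their $L^2$ norms. The constant depends only on $T$ and the Lipschitz constants.

Under (H3), $\gamma$ is Lipschitz and satisfies \eqref{growth} with a constant $g_0$. For $z\in\R^d$, let $\cM(z)$ consist of $\delta_z$ and of all probability measures $\nu$ on $\R^d$ with full support, finite second moment and mean $z$ for which
\[\int|z'-z|^2\nu(dz')<\Var_\nu(\gamma).\]
The left side is affine in $\nu$ and the right side is concave, so $\cM(z)$ is convex. Write $\nu(\gamma)=\int\gamma\,d\nu$. By Lemma \ref{rep},
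\begin{equation}\label{Mgrowth}
|\nu(\gamma)|^2\le C+\alpha|z|^2,\qquad\int|z'|^2\nu(dz')\le C(1+|z|^2),\qquad\nu\in\cM(z).
\end{equation}
A family $\nu_z\in\cM(z)$, $z\in\R^d$, is called \emph{admissible} if $z\mapsto\nu_z$ is Lipschitz for the Wasserstein distance $\mathcal W_1$ and $z\mapsto\nu_z(\gamma)$ has Lipschitz constant less than $1$.

\begin{lemma}\label{adm}
Assume {\rm(H3)}. For every $z_0\in\R^d$ there are admissible families $\nu^k$ with $\mathcal W_1(\nu^k_{z_0},\delta_{z_0})\to0$.
\end{lemma}

\begin{proof}
Outside some ball $|\nabla\gamma|$ is bounded by a constant less than $1$, and a segment has bounded length inside this ball. Hence there are $r_0$ and $\kappa_0<1$ with
\begin{equation}\label{far}
|\gamma(z)-\gamma(z')|\le\kappa_0|z-z'|\qquad\text{whenever }|z|\ge r_0.
\end{equation}
Put $\gamma^+(z)=\max_{z'}(\gamma(z')-|z-z'|)$ and $\gamma^-(z)=\min_{z'}(\gamma(z')+|z-z'|)$. These functions are nonexpansive, and $\gamma^-\le\gamma\le\gamma^+$. A point $z$ is calm exactly when $\gamma^-(z)=\gamma^+(z)$. For $\delta>0$ put
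\[a_\delta=\min(\gamma,\gamma^-+\delta),\qquad b_\delta=\max(\gamma,\gamma^+-\delta).\]

\emph{Step 1: a strict contraction between $a_\delta$ and $b_\delta$.} We claim that for all small $\delta$ and all $\kappa<1$ close to $1$,
\begin{equation}\label{sandwich}
a_\delta(z)-b_\delta(z')\le\kappa|z-z'|\qquad\text{for all }z,z'.
\end{equation}
Otherwise the inequality fails along sequences $\delta_n\to0$, $\kappa_n\to1$, $z_n$, $z'_n$. Then $\gamma(z_n)-\gamma(z'_n)>\kappa_n|z_n-z'_n|$. By \eqref{far} we may assume $z_n\to z$ and $z'_n\to z'$. In the limit, $\gamma^-(z)-\gamma^+(z')\ge|z-z'|$. Since $\gamma^\pm$ are nonexpansive, this forces $\gamma^+=\gamma^-$ at both points. So $z$ and $z'$ are calm, and $|\nabla\gamma|$ is bounded by a constant less than $1$ near $z$. This excludes $z=z'$. If $z\ne z'$, then every $z''$ on the segment between them satisfies
\[\gamma(z'')\le\gamma(z')+|z''-z'|\le\gamma(z)-|z''-z|.\]
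This gives $|\nabla\gamma(z)|\ge1$, a contradiction. The claim follows.

Take also $\kappa\ge\kappa_0$, and define
\[L(z)=\sup_{z'}\big(a_\delta(z')-\kappa|z-z'|\big),\qquad H(z)=\inf_{z'}\big(b_\delta(z')+\kappa|z-z'|\big).\]
By \eqref{sandwich}, $a_\delta\le L\le H\le b_\delta$. The function $h=\max(L,\min(\gamma(z_0),H))$ is $\kappa$-Lipschitz and lies between $a_\delta$ and $b_\delta$. Use \eqref{far} for $|z'|\ge r_0$, and $a_\delta(z')\le\gamma(z_0)+|z'-z_0|+\delta$ for the other $z'$. This gives
\[L(z_0)\le\gamma(z_0)+\delta+(1-\kappa)(r_0+|z_0|).\]
A symmetric lower bound holds for $H(z_0)$. Hence $h(z_0)\to\gamma(z_0)$ as $\delta\to0$ and $\kappa\to1$.

\emph{Step 2: lifting $h$ to measures.} The set $C^+=\{\gamma^+-\gamma\ge\delta\}$ is compact by \eqref{far}. We construct a $\mathcal W_1$-Lipschitz family $\nu^+_z\in\cM(z)$, $z\in C^+$, with $\nu^+_z(\gamma)>\gamma^+(z)-\delta/2$.

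Given $z_1\in C^+$, let $z'$ attain the maximum defining $\gamma^+(z_1)$. The line through $(z',\gamma(z'))$ and $(z_1,\gamma^+(z_1)-\delta/4)$ has slope greater than $1$ and lies above the graph of $\gamma$ at $z_1$. By the growth bound it meets the graph again above a point $z''$ on the other side of $z_1$. Under the law on $\{z',z''\}$ with mean $z_1$, the function $\gamma$ has mean $\gamma^+(z_1)-\delta/4$, and the strict variance inequality holds. Mix this law with a small multiple of a Gaussian law centered at $z_1$. The translates of the mixture have the required properties for $z$ near $z_1$. Since $\cM(z)$ is convex, a finite Lipschitz partition of unity gives $\nu^+$.

Construct $\nu^-$ on $C^-=\{\gamma-\gamma^-\ge\delta\}$ in the same way. Define
\[\varepsilon^\pm(z)=\frac{\max\{\pm(h(z)-\gamma(z)),0\}}{|\nu^\pm_z(\gamma)-\gamma(z)|}\quad\text{on }C^\pm,\qquad\varepsilon^\pm=0\quad\text{elsewhere}.\]
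The numerators are Lipschitz on $\R^d$ and vanish off $C^\pm$. The denominators are Lipschitz on $C^\pm$ and at least $\delta/2$. So $\varepsilon^\pm$ are Lipschitz. They take values in $[0,1]$ because $a_\delta\le h\le b_\delta$, and $\varepsilon^+\varepsilon^-=0$. The family
\[\nu_z=(1-\varepsilon^+(z)-\varepsilon^-(z))\,\delta_z+\varepsilon^+(z)\,\nu^+_z+\varepsilon^-(z)\,\nu^-_z\]
satisfies $\nu_z(\gamma)=h(z)$ and is admissible.

Now let $\delta\to0$ and $\kappa\to1$. If $\gamma^\pm(z_0)=\gamma(z_0)$, then $\varepsilon^\pm(z_0)=0$. Otherwise the denominator at $z_0$ stays away from zero and the numerator tends to zero. With \eqref{Mgrowth}, this gives $\nu_{z_0}\to\delta_{z_0}$ in $\mathcal W_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Take finitely many admissible families $\nu^j$ and a measurable index $j=j(\omega,t,s)$. The associated \emph{switched equation} is \eqref{lineq} together with
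\begin{equation}\label{switch}
F=\int f(t,s,Y(s),z',DY)\,\nu^j_Z(dz'),\qquad G=\nu^j_Z(\gamma)+\sigma(t,s,Y(s)).
\end{equation}
Its coefficients satisfy (H1) and \eqref{contr}, so it has a unique and stable solution. Let $\mathcal X$ be the set of all quadruples $X=(Y,Z,F,G)$ obtained in this way. It is nonempty by Lemma \ref{adm}. The bounds \eqref{Mgrowth} do not depend on the families, so Lemma \ref{apriori} with $y=Y$ shows that $\mathcal X$ is bounded in $L^2$. Define
\[\mathcal D(X)=\int\min\big\{1,\ |F-f(Y,Z,DY)|+|G-\gamma(Z)-\sigma(Y)|\big\}\,dm.\]
This functional is Lipschitz in norm.

\emph{Claim.} For $X\in\mathcal X$ and $\varepsilon>0$ there are $X_n\in\mathcal X$ such that $X_n\to X$ weakly and $\limsup_n\mathcal D(X_n)\le C\varepsilon$, with $C$ independent of $X$ and $\varepsilon$.

The claim implies the theorem. The weak closure of $\mathcal X$ is a compact metric space, on which the norm has a continuity point $X^*$. By the claim, $X^*$ is the weak limit of a sequence in $\mathcal X$ along which $\mathcal D\to0$. The convergence is then strong, so $\mathcal D(X^*)=0$. The linear equation passes to the limit, and $X^*$ gives an M-solution. We prove the claim in two steps.

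\emph{Step 1: an exact splitting.} Put $V=G-\sigma(Y)$ and $\nu=\nu^j_Z$, and let $E=\{\nu\ne\delta_Z\}$. The integrand of $\mathcal D(X)$ vanishes off $E$. Fix a point of $E$ and define
\[\pi(z)=\big(z,\gamma(z),f(Y,z,DY)\big)\in\R^{d+2}.\]
For $w=(z,v,\phi)\in\R^{d+2}$ write $\widehat w=(w,|z|^2-v^2)$. Let $\mathcal A$ be the affine hull of $\pi(\R^d)$, and let $\mathcal C$ be the convex hull of the points $\widehat{\pi(z)}$.

As $|z|\to\infty$, the last coordinate of $\widehat{\pi(z)}$ grows quadratically, while the others grow at most linearly. So the affine hull of $\mathcal C$ is $\mathcal A\times\R$. For the same reason the last basis vector is a recession direction of the closure of $\mathcal C$. Since $\nu$ has full support, the point $\int\widehat{\pi(z)}\,\nu(dz)$ lies in the relative interior of $\mathcal C$. Its first coordinates are $w=(Z,V,F)$, and by the definition of $\cM(Z)$ its last coordinate is less than $|Z|^2-V^2$. Hence $\widehat w$ also lies in the relative interior of $\mathcal C$.

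Let $(z_i)$ be a fixed dense sequence in $\R^d$. For large $N$, the point $\widehat w$ is interior, relative to $\mathcal A\times\R$, to the convex hull of $\widehat{\pi(z_1)},\dots,\widehat{\pi(z_N)}$. Let $\nu^{i,k}$ be admissible families with $\nu^{i,k}_{z_i}\to\delta_{z_i}$ as $k\to\infty$. The points
\[\pi^k_i=\int\pi\,d\nu^{i,k}_{z_i}=(z_i,\gamma^k_i,\phi^k_i)\]
lie in $\mathcal A$ and tend to $\pi(z_i)$. So for all large $k$, $\widehat w$ is a convex combination of $\widehat{\pi^k_1},\dots,\widehat{\pi^k_N}$.

We can therefore fix $N$, and then $k$, so that this holds on a set $E'\subset E$ with $m(E\setminus E')\le\varepsilon$, and so that $\mathcal W_1(\nu^{i,k}_{z_i},\delta_{z_i})\le\varepsilon$ for all $i\le N$. Choose the weights $p_i$ measurably on $E'$, and put $\xi_i=(u_i,v_i)=(z_i-Z,\gamma^k_i-V)$ there. Off $E'$ put $p_1=1$ and $\xi_i=0$. Then \eqref{match} holds, and $\sum_ip_i\phi^k_i=F$ on $E'$.

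\emph{Step 2: oscillation.} Take $I_n$ from Lemma \ref{osc}. Let $X_n\in\mathcal X$ solve the switched equation that uses the family $\nu^{I_n,k}$ on $E'$ and the old family elsewhere. Its Lipschitz constants do not depend on $n$. Put $F_n=\phi^k_{I_n}$ on $E'$ and $F_n=F$ elsewhere. The quadruple
\[\widetilde X_n=(Y,\ Z+u_{I_n},\ F_n,\ G+v_{I_n})\]
satisfies the new relations \eqref{switch} exactly, and it tends weakly to $X$.

By Lemma \ref{osc}(i), $[F_n-F]\to0$. So the solution of \eqref{lineq} with data $(0,F_n-F,0)$ tends to $0$ in norm. Together with Lemma \ref{osc}(ii), this shows that the solution with data $(\psi,F_n,G+v_{I_n})$ is $(Y,Z+u_{I_n})+o(1)$. It thus solves the new switched equation up to errors that tend to $0$ in $L^2$. By stability, $\|X_n-\widetilde X_n\|\to0$.

Finally, the integrand of $\mathcal D(\widetilde X_n)$ is at most $C\varepsilon$ on $E'$, at most $1$ on $E\setminus E'$, and zero off $E$. This proves the claim. Remark \ref{rem:sde} gives the result for \eqref{sde}.
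\end{proof}

\begin{remark}
Our arguments use that $Y$ is real-valued and that $g$ does not depend on $Z(s,t)$. We have also not proved a common generalization of Theorems \ref{main} and \ref{general}, with a merely continuous $g(t,s,y,\cdot)$ and a drift depending on $Z(t,s)$. These cases are left open.
\end{remark}

\end{document}
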